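\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\IF}{\mathbf{1}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\Wb}{\mathbf{W}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Bb}{\mathbf{B}}
\newcommand{\Gb}{\mathbf{G}}
\newcommand{\Sb}{\mathbf{S}}
\newcommand{\bG}{\bm{\Gamma}}
\newcommand{\hG}{\widehat{\bm{\Gamma}}}
\newcommand{\tG}{\widehat{\bm{\Gamma}}_{\delta}}
\newcommand{\bD}{\bm{\Delta}}
\newcommand{\hD}{\widehat{\bm{\Delta}}}
\newcommand{\bS}{\bm{\Sigma}}
\newcommand{\fl}{\underline{f}}
\newcommand{\smax}{\sigma_{\max}}
\newcommand{\smin}{\sigma_{\min}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
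\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{A Short Proof of the Error Bound for\\ Factorisable Multitask Quantile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given for the bound of Chao, H\"ardle and Yuan on the error of
approximate minimizers of a nuclear norm penalized quantile loss. The proof
consists of two convexity steps and one scalar deviation inequality. Under the
hypotheses as printed the bound is false. Counterexamples show that the
independence assumption, the growth condition and the restriction on the
optimization error each need an amendment. All three amendments are already
needed by the original argument. With them, the original conclusion is obtained
with its stated constant and probability, and its logarithmic factor is removed.
\end{abstract}

\noindent{\bf KEY WORDS:} Multitask quantile regression; nuclear norm;
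approximate minimizer; convexity; concentration inequality.\\
\noindent{\bf JEL:} C13, C21, C38.

\section{Introduction}

When many responses are driven by the same predictors, their conditional
quantiles can be estimated more accurately together than one at a time.
\citet{CHY}, henceforth CHY, model the $\tau$-quantile of the $j$th of $m$
responses, given $\bX\in\R^p$, as $\bX^\top\bG_{*j}$, where
$\bG\in\R^{p\times m}$ has small rank $r$. They estimate $\bG$ from $n$
observations by minimizing
\begin{align}
L(\Sb)=\frac1{mn}\sum_{i=1}^n\sum_{j=1}^m\rho_\tau(Y_{ij}-\bX_i^\top\Sb_{*j})
+\lambda\|\Sb\|_*,\qquad \rho_\tau(y)=y(\tau-\IF\{y\le0\}).\label{eq:L}
\end{align}
Their main result, Theorem 3.2, says that every sufficiently accurate approximate
minimizer has prediction error of order $\{r(p+m)\log(pm)/(mn)\}^{1/2}$.

The argument of CHY follows the scheme of \citet{BC} for $\ell_1$ penalties. It
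confines the error to a star-shaped set defined by projections on singular
subspaces, bounds the score by a net argument, and treats the empirical process by
matrix dilations and matrix moment generating functions. Related bounds for
penalized Lipschitz losses are proved by \citet{EvdG}, \citet{ACL} and
\citet{CLL}. In those papers each response comes with its own independent
covariate, whereas here $m$ responses share one. This raises the question:
\emph{how much matrix analysis does the bound require?}

We show that Mirsky's singular value inequality and the mean norm of a Gaussian
matrix are enough. The loss is a sum over columns, and in each column it grows
faster than the penalty once the error passes a threshold. The columns beyond the
threshold can therefore be reset to their true values, and their total size is
controlled by the optimization error. In the other columns the conditional
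expected loss has a quadratic minorant, and one rescaling finishes the proof.

The theorem of CHY cannot be proved word for word, because as printed it is false.
We prove its full conclusion after amending three hypotheses, and we show that
none of the amendments can be omitted. Remark \ref{rmk:amend} locates the place
where the original proof relies on each of them.

Several ingredients are borrowed. Rescaling the error by convexity is a standard
device, used by \citet{BC}, CHY and \citet{CLL}. The use of Mirsky's inequality in
place of projections comes from \citet{OMFH}. The truncation in Lemma
\ref{lem:curv} is a form of the small-ball method of \citet{KM}. The column step
is related to the observation of \citet{DW} that a Lipschitz multitask penalty
cannot move a task far from its own fit. The obstacle it removes, the failure of
quadratic minorization at spiky matrices, also arises in the panel model of
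\citet{Feng}.

Section \ref{sec:est} defines the estimator and its tuning. Section
\ref{sec:theory} states the results, Section \ref{sec:ex} gives the
counterexamples, and Section \ref{sec:conc} concludes. The Appendix proves the
results of Section \ref{sec:theory} without using any lemma of CHY.

\medskip
\noindent\textbf{Notations.} For a matrix $\Ab$, $\Ab_{*j}$ is column $j$ and
$\sigma_k(\Ab)$ is the $k$th largest singular value. The spectral, nuclear and
Frobenius norms are $\|\Ab\|$, $\|\Ab\|_*$ and $\|\Ab\|_{\rm F}$, and
$\langle\cdot,\cdot\rangle$ is the trace inner product. The design matrix
$\Xb\in\R^{n\times p}$ has rows $\bX_i^\top$. The extreme eigenvalues of
$\bS=\E[\bX\bX^\top]$ are $\smin$ and $\smax$. For a vector or matrix $\Ab$ with
$p$ rows put $\|\Ab\|_\Sigma=\|\bS^{1/2}\Ab\|_{\rm F}$. The prediction norm on
$\R^{p\times m}$ is $\|\Ab\|_{L_2(P_X)}=m^{-1/2}\|\Ab\|_\Sigma$.

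\section{Approximate Estimator and Tuning}\label{sec:est}

Fix $\tau,\eta\in(0,1)$ and let $\lambda>0$. Write $\hG$ for a minimizer of
\eqref{eq:L}. An approximate estimator is any $\tG$ such that, for a constant
$C>0$,
\begin{align}
L(\tG)\le L(\hG)+\delta,\qquad \delta\le C\lambda\sqrt{m/n}.\label{eq:app}
\end{align}
Let $\widetilde\Wb$ be the $n\times m$ matrix with entries
$\IF\{U_{ij}\le\tau\}-\tau$, where the $U_{ij}$ are i.i.d.\ uniform on $(0,1)$ and
independent of $\Xb$. Let $\Lambda(1-\eta|\Xb)$ be the $(1-\eta)$-quantile of
$(mn)^{-1}\|\Xb^\top\widetilde\Wb\|$ given $\Xb$. The tuning rule of CHY is
\begin{align}
2\Lambda(1-\eta|\Xb)\le\lambda\le2\bar\lambda,\qquad
\bar\lambda=\frac{C^*}{m}
\sqrt{\Big(1-\frac{\eta-\gamma_n}{3(p+m)\log8}\Big)K(\tau)\,\smax\,\frac{p+m}{n}}.
\label{eq:tune}
\end{align}
Here $K(\tau)=(2\tau-1)/[2\log\{\tau/(1-\tau)\}]\le K(1/2)=1/4$ and
$C^*=(4\sqrt{c_2\log 8/C'})\vee1$, with $c_2$ and $\gamma_n$ from (A2) below. The
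number $C'$ is the constant in Hoeffding's inequality in the form of
\citet[Proposition 5.10]{V}. For a single random sign that inequality reads
$1\le e^{1-C'}$, so $C'\le1$ and
\begin{align}
C^*\ge1\vee5.7\sqrt{c_2}.\label{eq:Cstar}
\end{align}

\section{Theory}\label{sec:theory}

\subsection{Assumptions and the Original Statement}

We work under three assumptions.
\begin{itemize}
\item[(A1)] (Sampling) The pairs $(\bX_i,\bY_i)$, $i\le n$, are i.i.d. Given
$\bX_i$, the responses $Y_{i1},\dots,Y_{im}$ are independent, and $Y_{ij}$ has
$\tau$-quantile $\bX_i^\top\bG_{*j}$. As in CHY, $p,m\ge3$ and
$r=\operatorname{rank}(\bG)\ge1$.
\item[(A2)] (Covariates) $0<\smin\le\smax<\infty$, and $\|\Xb\|^2\le nc_2\smax$ on
an event $\Omega$ that is determined by $\Xb$ and has probability at least
$1-\gamma_n>0$.
\item[(A3)] (Densities) Given $\bX_i$, the error
$e_{ij}=Y_{ij}-\bX_i^\top\bG_{*j}$ has a density that is at least $\fl>0$ at zero
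and whose derivative is at most $\bar f'$ in absolute value.
\end{itemize}
Condition \eqref{eq:tune} is imposed only on $\Omega$, since elsewhere the interval
may be empty. Assumptions (A2) and (A3) are weaker than their counterparts in CHY.
There $\bX$ is also centered and has a density, the error densities are bounded,
and on $\Omega$ one has $\|\bX_i\|\le B_p$ and
$\sigma_p(\Xb)^2\ge nc_1\smin$. Assumption (A1) is stronger, because CHY state
independence across $j$ only for the signs $W_{ij}=\IF\{e_{ij}\le0\}-\tau$.

Define
\begin{align}
\nu=\frac38\,\frac{\fl}{\bar f'}\,
\inf_{v\in\R^p\setminus\{0\}}\frac{\|v\|_\Sigma^3}{\E|\bX^\top v|^3}.\label{eq:nu}
\end{align}
This equals the coefficient $\nu_\tau(c)$ of CHY for every $c>0$. Indeed, they take
the infimum of the scale invariant ratio
$\|\bD\|_\Sigma^3/\sum_j\E|\bX^\top\bD_{*j}|^3$ over a set that contains the ball
$\|\bD\|_*\le c$, hence over all directions. Since
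$\sum_j\|\bD_{*j}\|_\Sigma^3\le\|\bD\|_\Sigma^3$, matrices with one nonzero column
give the same infimum. Finally, let
\[
\epsilon=\frac{384\sqrt2+96C^*}{\fl\wedge1}\sqrt{\frac{\smax\vee1}{\smin\wedge1}}
\sqrt{\frac{r(m+p\vee B_p)\log(pm)}{mn}}.
\]
Theorem 3.2 of CHY asserts that if their assumptions, \eqref{eq:app} and
\eqref{eq:tune} hold, and $u\epsilon<\nu$ for some $u>1$, then
\begin{align}
\begin{gathered}
\|\tG-\bG\|_{L_2(P_X)}\le u\epsilon\quad\text{and}\quad
\|\tG-\bG\|_{\rm F}\le u\epsilon\sqrt{m/\smin}\\
\text{with probability at least }1-\eta-\gamma_n-16(pm)^{1-u^2}-3\cdot8^{-(p+m)}.
\end{gathered}\label{eq:CHY}
\end{align}

\subsection{Stochastic Risk of the Approximate Estimator}

Set
\begin{align}
s=\sqrt{\frac{p+m}{n}},\qquad w=2C^*s\sqrt{\smax},\qquad
\theta=\frac{36\,w}{\fl\sqrt{\smin}}
=\frac{72C^*}{\fl}\sqrt{\frac{\smax}{\smin}}\sqrt{\frac{p+m}{n}}.\label{eq:theta}
\end{align}
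The excess loss of column $j$ and the total excess loss are
\[
D_j(v)=\frac1n\sum_{i=1}^n\{\rho_\tau(e_{ij}-\bX_i^\top v)-\rho_\tau(e_{ij})\},
\qquad D(\bD)=\sum_{j=1}^mD_j(\bD_{*j}).
\]
Write $\bar D_j$ and $\bar D$ for their conditional expectations given $\Xb$. The
first lemma concerns the design and the second concerns the noise.

\begin{lemma}\label{lem:curv}
Assume (A1)--(A3) and $\theta\le\nu$. With probability at least $1-8^{-(p+m)}$,
\[
\bar D_j(v)\ge\fl\,\|v\|_\Sigma^2/6\qquad
\text{for all }j\text{ and all }\|v\|_\Sigma\le\nu.
\]
\end{lemma}

\begin{lemma}\label{lem:noise}
Assume (A1) and (A2), and fix $R>0$. Given any design in $\Omega$, with conditional
probability at least $1-8^{-(p+m)}$,
\[
\bar D(\bD)\le D(\bD)+wR\qquad\text{for all }\|\bD\|_*\le R.
\]
\end{lemma}

Both lemmas are cases of one deviation inequality; see Section \ref{sec:tech}. They
lead to the main result.

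\begin{theorem}\label{thm:main}
Assume (A1)--(A3), \eqref{eq:tune} and $\theta\le\nu$, and let $C>0$. With
probability at least $1-\eta-\gamma_n-3\cdot8^{-(p+m)}$, every $\tG$ that satisfies
\eqref{eq:app} obeys
\begin{align}
\|\tG-\bG\|_{L_2(P_X)}\le
\frac{72C^*}{\fl}\sqrt{\frac{\smax}{\smin}}\sqrt{\frac{r(p+m)}{mn}}
+C\sqrt{\frac{\smax}{n}},\label{eq:main}
\end{align}
and $\|\tG-\bG\|_{\rm F}$ is at most $\sqrt{m/\smin}$ times the right-hand side.
\end{theorem}

The proof is in Section \ref{sec:pf}. The bound \eqref{eq:main} involves neither
$\log(pm)$ nor $B_p$, and the growth condition $\theta\le\nu$ does not involve the
rank. The next corollary, proved in Section \ref{sec:pfcor}, returns to the form
used by CHY.

\begin{corollary}\label{cor}
Let $C\le800$ and $u>1$.
\begin{itemize}
\item[(i)] Under the conditions of Theorem \ref{thm:main}, \eqref{eq:CHY} holds.
The condition $\theta\le\nu$ is satisfied whenever
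$\epsilon\sqrt{m/\{r\log(pm)\}}\le\nu$.
\item[(ii)] If $m\le u^2r\log(pm)$, then \eqref{eq:CHY} holds under the printed
hypotheses of CHY, with no further amendment.
\end{itemize}
\end{corollary}

\begin{remark}[The three amendments]\label{rmk:amend}
(a) \emph{Growth.} Lemma S.2.4(i) of CHY assumes $\|\bD\|_{L_2(P_X)}\le4\nu$, but
its proof needs $\sqrt m\,\|\bD\|_{L_2(P_X)}\le4\nu$. Restoring the factor turns
their growth condition into $\sqrt m\,u\epsilon<\nu$, in line with their comment
that $r(p+m)$ must be much smaller than $n$. By Corollary \ref{cor}(i), our
condition is weaker than this.
(b) \emph{Independence.} The proof of their Lemma S.2.5 symmetrizes with a separate
random sign for each pair $(i,j)$, which treats the responses themselves as
independent.
(c) \emph{Optimization error.} Their statement allows any $C$, but the last part of
their proof takes $C=1$. We allow $C\le800$ in \eqref{eq:CHY} and any $C$ in
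\eqref{eq:main}.
\end{remark}

\section{Counterexamples}\label{sec:ex}

Each example below meets the printed hypotheses and two of the three amendments,
and violates \eqref{eq:CHY}. This section is not used in the proofs.

Let $n\to\infty$, $p=\lfloor n^{3/4}\rfloor$ and $p\le m\le n$. Take
$\bX_i\sim N(0,\bS)$ with $\bS=\operatorname{diag}(1,\dots,1,1/2)$, and let the
errors be independent of $\Xb$ with $N(0,1)$ marginals. By Gaussian concentration
\citep[Theorem II.13]{DS}, the covariate assumption of CHY holds with $c_1=1/2$,
$c_2=2$, $B_p=2\sqrt p$ and $\gamma_n\to0$. Take $\tau=1/2$, $\eta=1/3$, $u=2$,
$r=1$ and $\lambda=2\bar\lambda$. Then $\nu$ is a positive constant and
$\epsilon\asymp\sqrt{\log n/n}$. Put $\mu=m\lambda$. On $\Omega$, Markov's
inequality, \eqref{eq:jensen} and \eqref{eq:gordon} give
\[
m\Lambda(2/3|\Xb)\le\tfrac32\sqrt{\pi c_2}\,s<2.8\sqrt{c_2}\,s\le m\bar\lambda=\mu/2,
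\]
where the last inequality is from \eqref{eq:Cstar}. So \eqref{eq:tune} holds, and
\eqref{eq:CHY} claims an error $O(\sqrt{\log n/n})$ with probability at least
$2/3-o(1)$. It suffices to find a larger error with probability at least
$2/3-o(1)$. We may thus work on the part of $\Omega$ where
$\|\Xb^\top\Wb\|/n\le\mu/2$, with $\Wb=(W_{ij})$. Let $\beta$ be the first
coordinate vector of $\R^p$.

\subsection{Many Responses}

Let $m=n$ and let the errors be independent. Let $\bG$ have first column
$\sqrt m\,\beta$ and all other columns zero. The matrix
$\Wb^0=(\IF\{Y_{ij}\le0\}-\tau)$ differs from $\Wb$ only in its first column, so
\[
\|\Xb^\top\Wb^0\|/n\le\mu/2+\sqrt{c_2}<\mu.
\]
By convexity,
$m\{L(\Sb)-L(0)\}\ge\langle\Xb^\top\Wb^0,\Sb\rangle/n+\mu\|\Sb\|_*>0$ for all
$\Sb\ne0$. Hence $\hG=0$ and $\|\hG-\bG\|_{L_2(P_X)}=1$. In this example
$\theta/\nu$ is bounded, so the condition $\theta\le\nu$ can be relaxed by at most
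a constant factor.

\subsection{Independent Signs with a Common Volatility}

Let $m=p$, so that $\theta\to0$. Let $e_{ij}=\varepsilon_{ij}|Z_i|$, where the
random signs $\varepsilon_{ij}$ and the standard normal $Z_i$ are all independent.
The $W_{ij}$ are then i.i.d.\ and independent of $\Xb$. Take
$\bG=\beta\iota^\top$, where $\iota\in\R^m$ is the vector of ones.

Let $I=\{i:|Z_i|\le n^{-1/3}\}$, let $\Pi$ be the orthogonal projection on the span
of $\{\bX_i:i\in I\}$, and put $v=\beta-\Pi\beta$. The first $p-1$ coordinates are
exchangeable, so $\E\|\Pi\beta\|^2\le\E|I|/(p-1)\le n^{2/3}/(p-1)\to0$. Given $I$
and $(\bX_i)_{i\in I}$, each $\bX_i^\top v$ with $i\notin I$ is centered normal with
variance at most one. With probability tending to one, therefore,
$\|\Pi\beta\|\le1/4$ and $\max_i|\bX_i^\top v|\le\log n$.

Put $h=n^{-1/3}/\log n$ and $\bD_0=-hv\iota^\top$. In passing from $\bG$ to
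$\bG+\bD_0$, the residuals with $i\in I$ do not move and the others keep their
signs. Hence
\begin{align*}
D(\bD_0)&=\langle\Xb^\top\Wb,\bD_0\rangle/n\le\mu h\sqrt m/2,\\
\|\bG+\bD_0\|_*&=\sqrt m\,\|(1-h)\beta+h\Pi\beta\|\le\|\bG\|_*-3h\sqrt m/4.
\end{align*}
It follows that $m\{L(\hG)-L(\bG)\}\le-\mu h\sqrt m/4$. By \eqref{eq:score} and
\eqref{eq:mirsky}, the left-hand side is at least $-2\mu\|\hG-\bG\|_{\rm F}$. So
$\|\hG-\bG\|_{L_2(P_X)}\ge h/(8\sqrt2)$, which is of larger order than $\epsilon$.

\subsection{Unrestricted Optimization Error}

Let $m=p$, let the errors be independent, and fix a large $n$. Choose $\Sb$ with
$\|\Sb\|_{L_2(P_X)}=1$. One of $\hG+\Sb$ and $\hG-\Sb$ has prediction error at
least one. On $\Omega$ the function $L$ has a nonrandom Lipschitz constant, so both
matrices satisfy \eqref{eq:app} once $C$ is large enough. Neither $\nu$ nor
$\epsilon$ changes with $C$, so \eqref{eq:CHY} fails.

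\section{Conclusions and Future Works}\label{sec:conc}

Treating the large columns of the error separately reduces the amended bound of CHY
to convexity and a scalar deviation inequality. It also gives a sample size
requirement of order $p+m$, whatever the rank. The second counterexample shows that
a common volatility factor, which is plausible for asset returns, can slow the
estimator even when the signs of the errors are independent. The exact rate under
such dependence is not determined here.

\bigskip\bigskip
\centerline{\Large\bf APPENDIX}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:pf}

Put $\mu=m\lambda$, and define the nonrandom numbers
\[
d=C\sqrt{m/n},\qquad t=\theta\sqrt r+\tfrac12d\sqrt{\smin},\qquad
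R_1=\frac{\theta}{\sqrt{\smin}},\qquad R_2=\frac{4t\sqrt r}{\sqrt{\smin}}+2d.
\]
Given $\Xb$, the matrix $\Wb=(W_{ij})$ has the law of $\widetilde\Wb$. Therefore,
with the probability stated in the theorem, the following all hold: $\Omega$, the
bound $\|\Xb^\top\Wb\|/n\le\mu/2$, Lemma \ref{lem:curv}, and Lemma \ref{lem:noise}
at $R_1$ and at $R_2$. We work on this event, where also $\mu\le w$ by
\eqref{eq:tune}. By convexity of $\rho_\tau$,
\begin{align}
D(\bD)\ge\langle\Xb^\top\Wb,\bD\rangle/n\ge-\mu\|\bD\|_*/2.\label{eq:score}
\end{align}
The function $H(\bD)=m\{L(\bG+\bD)-L(\bG)\}$ is convex and vanishes at zero. By
\eqref{eq:app}, the error $\hD=\tG-\bG$ satisfies $H(\hD)\le\min H+\mu d\le\mu d$.
The inequality of \citet{M} states that
$\|\bG+\bD\|_*\ge\sum_k|\sigma_k(\bG)-\sigma_k(\bD)|$. As $\bG$ has rank $r$, this
sum is at least $\|\bG\|_*+\|\bD\|_*-2\sum_{k\le r}\sigma_k(\bD)$, and so
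\begin{align}
H(\bD)\ge D(\bD)+\mu\|\bD\|_*-2\mu\sqrt r\,\|\bD\|_{\rm F}.\label{eq:mirsky}
\end{align}

\medskip
\noindent\emph{Step 1: large columns.} Let $\|v\|_\Sigma=\theta$. A matrix whose
only nonzero column is $v$ has nuclear norm $\|v\|\le R_1$. The two lemmas and
\eqref{eq:theta} then give
\[
D_j(v)\ge\fl\theta^2/6-wR_1=5wR_1\ge5\mu\|v\|.
\]
Since $D_j$ is convex and $D_j(0)=0$, the inequality $D_j(v)\ge5\mu\|v\|$ extends to
all $\|v\|_\Sigma\ge\theta$. Write $\hD=\Ab+\Bb$, where $\Bb$ keeps the columns with
$\|\hD_{*j}\|_\Sigma>\theta$ and $\Ab$ keeps the others. Then
\[
\mu d\ge H(\hD)-H(\Ab)\ge5\mu\sum_j\|\Bb_{*j}\|-\mu\|\Bb\|_*\ge4\mu\|\Bb\|_*.
\]
Hence $\|\Bb\|_\Sigma\le d\sqrt{\smax}/4$ and $H(\Ab)\le H(\hD)\le\mu d$.

\medskip
\noindent\emph{Step 2: small columns.} Suppose that $\|\Ab\|_\Sigma\ge t$, and put
$\bD=t\Ab/\|\Ab\|_\Sigma$. By convexity $H(\bD)\le\mu d$, so \eqref{eq:mirsky}
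yields
\[
D(\bD)+\mu\|\bD\|_*\le\mu R_2/2.
\]
Thus $D(\bD)\le wR_2/2$ and, by \eqref{eq:score}, $\|\bD\|_*\le R_2$. Every column
of $\bD$ has $\|\bD_{*j}\|_\Sigma\le\theta\le\nu$, so the two lemmas give
$\fl t^2/6\le\bar D(\bD)\le3wR_2/2$. By \eqref{eq:theta} this means
\[
t^2\le t\theta\sqrt r+\tfrac12\theta d\sqrt{\smin},
\]
which contradicts the definition of $t$ because $\theta<t$. So $\|\Ab\|_\Sigma<t$.

\medskip
The two steps give $\|\hD\|_\Sigma\le\theta\sqrt r+d\sqrt{\smax}$. Division by
$\sqrt m$ proves \eqref{eq:main}, and division by $\sqrt{\smin}$ proves the
Frobenius bound.\qed

\subsection{Technical Details for Theorem \ref{thm:main}}\label{sec:tech}

Below, $\varepsilon_k$ are random signs and $g_k$ are standard normal variables,
independent of each other and of everything else. Write $g_k$ as
$\varepsilon_k|g_k|$ and use $\E|g_k|=\sqrt{2/\pi}$. Jensen's inequality then gives,
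for vectors $a_k$ and a compact set $T$,
\begin{align}
\E\sup_{v\in T}\sum_k\varepsilon_k\langle a_k,v\rangle
\le\sqrt{\pi/2}\;\E\sup_{v\in T}\sum_kg_k\langle a_k,v\rangle.\label{eq:jensen}
\end{align}
A $p\times m$ standard Gaussian matrix $\Gb_0$ has
$\E\|\Gb_0\|\le\sqrt p+\sqrt m$ \citep[Theorem II.13]{DS}. If $\Gb$ is an
$n\times m$ standard Gaussian matrix and $\Xb$ is fixed, then $\Xb^\top\Gb$ has the
law of $(\Xb^\top\Xb)^{1/2}\Gb_0$. Hence
\begin{align}
\E\big[\|\Xb^\top\Gb\|\,\big|\,\Xb\big]\le\|\Xb\|\sqrt{2(p+m)}.\label{eq:gordon}
\end{align}
The following inequality is a standard combination of textbook facts.

\begin{lemma}\label{lem:dev}
Let $(\phi_k,a_k)$, $k\le N$, be independent pairs, where $\phi_k:\R\to\R$ is
$\ell$-Lipschitz with $\phi_k(0)=0$ and $a_k$ is an integrable vector. Put
$F_k(v)=\phi_k(\langle a_k,v\rangle)$. Let $F_k'$ be independent copies, with
expectation $\E'$. Suppose that $\sum_k\E'\{F_k'(v)-F_k(v)\}_+^2\le b^2$ for a
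constant $b$ and all $v$ in a compact set $T$. Then for $x>0$, with probability at
least $1-e^{-x}$,
\[
Z:=\sup_{v\in T}\sum_k\{\E F_k(v)-F_k(v)\}
\le\sqrt{2\pi}\,\ell\;\E\sup_{v\in T}\sum_kg_k\langle a_k,v\rangle+2b\sqrt x.
\]
\end{lemma}

\begin{proof}
The symmetrization and contraction inequalities \citep[Section 11.3]{BLM13} state
that
\[
\E Z\le2\,\E\sup_{v\in T}\sum_k\varepsilon_kF_k(v)
\le2\ell\,\E\sup_{v\in T}\sum_k\varepsilon_k\langle a_k,v\rangle.
\]
By \eqref{eq:jensen}, $\E Z$ is at most the first term of the bound. Let $Z_k$ be
$Z$ with $F_k$ replaced by $F_k'$. If $v^*$ attains the supremum in $Z$, then
$Z-Z_k\le F_k'(v^*)-F_k(v^*)$, so $\sum_k\E'(Z-Z_k)_+^2\le b^2$. Any function of
independent variables with this property satisfies
$\P(Z>\E Z+y)\le\exp\{-y^2/(4b^2)\}$ for $y>0$ \citep[Corollary 3]{BLM03}.
\end{proof}

We apply Lemma \ref{lem:dev} twice with $x=(p+m)\log8$, using the identity
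\begin{align}
\chi_{ij}(z):=\rho_\tau(e_{ij}-z)-\rho_\tau(e_{ij})
=\int_0^z(\IF\{e_{ij}\le y\}-\tau)\,dy.\label{eq:chi}
\end{align}

\begin{proof}[Proof of Lemma \ref{lem:curv}]
Put $a=\fl/\bar f'$ and $\phi(z)=z^2\wedge a^2$. By (A3), the conditional density of
$e_{ij}$ at $y$ is at least $\fl(1-|y|/a)$. Integration over $[-a,a]$ shows that
$a\le1/\fl$. By \eqref{eq:chi}, $\E[\chi_{ij}(z)|\Xb]$ is at least
$\fl\{z^2/2-|z|^3/(6a)\}\ge\fl z^2/3$ for $|z|\le a$, and it does not decrease as
$z$ moves away from zero. Hence
\[
\bar D_j(v)\ge\frac{\fl}{3n}\sum_i\phi(\bX_i^\top v).
\]
It remains to show that $n^{-1}\sum_i\phi(\bX_i^\top v)\ge\|v\|_\Sigma^2/2$. Since
$\phi(cz)\ge c^2\phi(z)$ for $0\le c\le1$, we may restrict $v$ to
$T=\{v:\|v\|_\Sigma=\nu\}$.

On $T$, \eqref{eq:nu} gives $\E|\bX^\top v|^3\le3a\nu^2/8$. From
$z^2-|z|^3/a\le\phi(z)\le a|z|$ we obtain $\E\phi(\bX^\top v)\ge5\nu^2/8$ and
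$\E\phi(\bX^\top v)^2\le a^2\nu^2$. As $\phi\ge0$, Lemma \ref{lem:dev} applies to
the pairs $(\phi,\bX_i)$ with $\ell=2a$ and $b=a\nu\sqrt n$. The expected Gaussian
supremum is $\nu\,\E\|\bS^{-1/2}\sum_ig_i\bX_i\|\le\nu\sqrt{np}$. With the required
probability, for all $v\in T$,
\[
\frac1n\sum_i\phi(\bX_i^\top v)\ge\frac58\nu^2-(2\sqrt{2\pi}+2\sqrt{\log8})\,a\nu s
\ge\frac58\nu^2-8a\nu s\ge\frac{\nu^2}{2},
\]
because $64as\le64s/\fl\le\theta\le\nu$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:noise}]
Given $\Xb$, the functions $F_{ij}(\bD)=\chi_{ij}(\bX_i^\top\bD_{*j})$ are
independent by (A1). By \eqref{eq:chi}, $\chi_{ij}$ is $1$-Lipschitz, and two copies
of $\chi_{ij}(z)$ differ by at most $|z|$. On $T=\{\bD:\|\bD\|_*\le R\}$ we have
$\|\Xb\bD\|_{\rm F}\le R\|\Xb\|$, so Lemma \ref{lem:dev} applies with $\ell=1$ and
$b=R\|\Xb\|$. The Gaussian supremum is $R\|\Xb^\top\Gb\|$. By \eqref{eq:gordon} and
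\eqref{eq:Cstar}, with the required probability,
\[
\sup_T(\bar D-D)\le(2\sqrt\pi+2\sqrt{\log8})\frac{R\|\Xb\|\sqrt{p+m}}{n}
\le7Rs\sqrt{c_2\smax}\le wR.\qedhere
\]
\end{proof}

\subsection{Proof of Corollary \ref{cor}}\label{sec:pfcor}

Split $\epsilon=\epsilon'+\epsilon''$, where $\epsilon'$ carries the constant
$96C^*$ and $\epsilon''$ carries $384\sqrt2$. Since $pm\ge9$ and
$384\sqrt{2\log9}>800$,
\begin{align}
\theta\sqrt{r\log(pm)/m}\le\epsilon',\qquad
C\sqrt{\smax/n}\le\epsilon''.\label{eq:split}
\end{align}
The first term in \eqref{eq:main} is $\theta\sqrt{r/m}$, so (i) follows.

In case (ii), \eqref{eq:split} gives $\theta\le u\epsilon'<\nu$. Step 1 of Section
\ref{sec:pf} alone yields
$\|\hD\|_{L_2(P_X)}\le\theta+C\sqrt{\smax/n}\le u\epsilon$, so it is enough to
justify that step without independence across $j$. The step uses $\Omega$, Lemma
\ref{lem:curv}, and the bound of Lemma \ref{lem:noise} for matrices with one nonzero
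column. The proof of Lemma \ref{lem:curv} does not use independence across $j$. For
the last ingredient, apply Lemma \ref{lem:dev} to each column separately, with
$T=\{v:\|v\|\le R_1\}$, $b=R_1\|\Xb\|$ and $x=(p+m)\log8+\log m$. The expected
Gaussian supremum is at most $R_1\|\Xb\|\sqrt p$, and
$\sqrt{2\pi}+2\sqrt{1+\log8}<7$, so the deviation is again at most $wR_1$. A union
bound over the columns gives total failure probability at most
$\gamma_n+2\cdot8^{-(p+m)}$.\qed

\end{document}
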